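# Simultaneous near-optimality of the numbers of vertices and facets in polyhedral approximation of four-dimensional convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract** Polyhedral methods of convex multiobjective optimization keep both the vertices and the facets of an approximating polytope. For smooth bodies of positive curvature, the two numbers are known to attain their optimal orders together. We prove an analogue for every individual convex body in $\mathbf R^4$, without smoothness assumptions. For each small $\varepsilon$ there is one polytope, at Hausdorff distance at most $(1+o(1))\varepsilon$ from the body, whose four face numbers exceed their separate minima at accuracy $\varepsilon$ by at most a factor $\exp(O((\log\log(1/\varepsilon))^2))$. The constants depend only on the radii of concentric balls inside and around the body. Up to this factor, the total number of faces needed equals the larger of the numbers of vertices and of facets needed. The same estimate holds for the number of iterations of any Hausdorff method with a fixed constant, including the Estimation Refinement method. The estimates for the total number of faces and for the number of iterations both fail in $\mathbf R^5$.

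**Keywords** Multicriteria optimization · Polyhedral approximation · Double description · Hausdorff methods · Estimation refinement method

## 1 Introduction

A convex multiobjective problem can be explored by replacing its feasible criterion set with a polytope and displaying two-dimensional slices, see Lotov et al. (2004). Both descriptions of the polytope are used: vertices come from feasible decisions, and slices are computed from facets. An approximation is economical only if both lists are short.

For a body in $\mathbf R^d$ with a twice continuously differentiable boundary of positive curvature, accuracy $\varepsilon$ requires on the order of $\varepsilon^{-(d-1)/2}$ vertices, and as many facets. Kamenev (1992, 1994) showed that the Hausdorff methods, among them the Estimation Refinement (ER) method, attain this order for vertices. Efremov and Kamenev (2009, 2011) showed that the same polytopes attain it for facets. For such bodies, therefore, the two requirements do not conflict.

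For arbitrary bodies, the bound $O(\varepsilon^{-(d-1)/2})$ is due to Dudley (1974) for facets and to Bronshtein and Ivanov (1975) for vertices. Arya et al. (2022) obtained it for all faces of a single polytope. These are worst-case results, and a given body may be much easier. The product of two discs in $\mathbf R^4$, for example, needs on the order of $\varepsilon^{-1}$ vertices and only $\varepsilon^{-1/2}$ facets.

The rate for an individual body was studied by Schneider and Wieacker (1981). Vernicos (2017) related the rate for vertices to the volume entropy of Hilbert geometry when $d\le3$. Vernicos and Walsh (2021) did the same for flags in every dimension, and left open how the rates for vertices, facets, faces and flags are related.

Here we ask whether the conclusion of Efremov and Kamenev holds body by body. Suppose one polytope approximates a body with few vertices and another does so with few facets. Is there a polytope that does both? For $d\le3$, Euler's formula gives a positive answer. For $d=4$, a polytope with $n$ vertices may have on the order of $n^2$ facets, so this argument loses a square.

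The question is a relative of the fatness problem for 4-polytopes. A 4-polytope with $n$ vertices and facets has $O(n^{4/3})$ faces by a theorem of Edelsbrunner and Sharir (1991), see Eppstein et al. (2003). That bound counts exact incidences within one polytope. Our vertices and facets belong to two different polytopes and need not have any exact incidences.

We give a positive answer for $d=4$, up to a factor that grows more slowly than any power of $1/\varepsilon$. The main tool is a nearly linear bound on approximate incidences.

Section 2 fixes the notation and recalls the methods. Section 3 contains the results, their proofs, an application to ER, and an example in dimension five. Section 4 lists what remains open.

## 2 Double description and the ER method

### 2.1 The size of an approximation

Let $C\subset\mathbf R^d$ be a compact convex body, such as the feasible criterion set of a problem with $d$ criteria. Write $g(u,C)$ for its support function, $\delta$ for the Hausdorff metric, and $B(r)$ for the ball of radius $r$ about the origin. After translation and scaling we assume that
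$$B(1)\subset C\subset B(R).$$

For a polytope $P$, let $m^t(P)$ and $m^f(P)$ be its numbers of vertices and facets. A *flag* is a chain of faces, one of each dimension. The number of flags is at least the number of faces of any given dimension.

Let $m^t(C,\varepsilon)$ and $m^f(C,\varepsilon)$ be the separate minima of $m^t(P)$ and $m^f(P)$ over all polytopes with $\delta(P,C)\le\varepsilon$. Put
$$m(C,\varepsilon):=\max\{m^t(C,\varepsilon),\,m^f(C,\varepsilon)\}.$$
Any double description of accuracy $\varepsilon$, that is, a list of both vertices and facets, has at least $m(C,\varepsilon)$ entries.

Throughout, $\varepsilon$ is sufficiently small in terms of $R$, and $L:=\log_2(1/\varepsilon)$. Constants $c$ and implied constants depend only on $R$ and the dimension, unless stated otherwise. The symbol $\Gamma$ denotes a factor
$$\Gamma=\exp\big(c(\ln L)^2\big)=\varepsilon^{-o(1)},$$
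where $c$ may change between occurrences.

### 2.2 Hausdorff methods

Let $P^0$ be a $d$-simplex with vertices on $\partial C$, and let $P^{n+1}=\operatorname{conv}(P^n\cup\{p_n\})$ with $p_n\in\partial C$. This is an $H(\gamma,C)$-*sequence*, where $0<\gamma\le1$, if
$$\delta(P^n,P^{n+1})\ge\gamma\,\delta(P^n,C)\quad\text{for all }n.$$
A method generating such sequences is called *Hausdorff* (Kamenev 1992).

The ER method finds the unit facet normal $u$ of $P^n$ with the largest gap $G=g(u,C)-g(u,P^n)$. It then takes for $p_n$ a maximizer of $\langle u,\cdot\rangle$ on $C$.

This method is Hausdorff for every body. Indeed, suppose $P^0$ contains a ball of radius $r_0$. Dilating $P^n$ about the centre of that ball by the factor $1+G/r_0$ covers $C$. Hence $\delta(P^n,C)\le2RG/r_0$, and we may take $\gamma=r_0/(2R)$.

## 3 Estimates for individual bodies in dimension four

We first translate the number of faces into a covering number. This follows the approach of Arya et al. (2017, 2022) and Vernicos and Walsh (2021). Lemma 1 collects facts of the kind used in those papers, with proofs in the form needed here.

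### 3.1 Coverings and random shifts

For a convex body $D\subset\mathbf R^d$ and interior points $q,q'$, define
$$\rho_D(q,q'):=\max_\ell\Big|\ln\frac{\ell(q')}{\ell(q)}\Big|,\qquad \|v\|_q:=\max_\ell\frac{|\ell(q+v)-\ell(q)|}{\ell(q)}.$$
Here $\ell$ ranges over the nonzero affine functions that are nonnegative on $D$. For a polytope, the functions defining facets suffice. The metric $\rho_D$ is that of Thompson (1963). The unit ball of $\|\cdot\|_q$ is $\{v:q\pm v\in D\}$, a translated Macbeath region.

For $0\in\operatorname{int}D$, let $N(D,h)$ be the least number of sets of $\rho_D$-diameter at most 1 that cover $(1-h)D$. Call $D$ and $D'$ *$h$-close* if $(1-h)D\subset\lambda D'\subset D$ for some $\lambda>0$. This relation is symmetric and passes to the polar bodies. The number $N(D,h)$ is unchanged by dilation of $D$.

**Lemma 1**

1. *For $0<r\le1$, a set of $\rho_D$-diameter $T$ can be covered by $(ce^{2T}/r)^d$ sets of diameter at most $r$.*
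2. *If $1\le\lambda\le1/(2h)$, then $N(D,h)\le c\lambda^{4d}N(D,\lambda h)$.*
3. *If $D,D'$ are $h$-close and $h\le1/4$, then $N(D,h)\le cN(D',h)$.*
4. *Let $D$ be a polytope of Euclidean diameter $O(1)$, triangulated by $k$ simplices. Its points at distance at least $\varepsilon$ from $\partial D$ can be covered by $O(kL^{d+1})$ sets of $\rho_D$-diameter at most $1/8$.*

*Proof* 1. Fix a point $q$ of the set. The set lies in the $\|\cdot\|_q$-ball of radius $e^T$ about $q$, and any two of its points satisfy $\rho_D(q',q'')\le e^T\|q'-q''\|_q$. Cover this ball by balls of radius $re^{-T}/2$.

2. If $q\in(1-h)D$, then $\ell(q)\ge h\ell(0)$. Thus $\rho_D(q,(1-\lambda h)q)\le\ln(2\lambda)$. Pull back a cover of $(1-\lambda h)D$ under this contraction and apply part 1.

3. We may assume $(1-h)D\subset D'\subset D$. Then $\rho_D\le\rho_{D'}$ and $(1-2h)D\subset(1-h)D'$. So $N(D,2h)\le N(D',h)$, and part 2 applies.

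4. For such a point $q$ we have $\varepsilon\max_D\ell=O(\ell(q))$. If $q=\sum\lambda_iv_i$ in barycentric coordinates, then
$$\ell(q)\le\sum(\lambda_i+\varepsilon)\ell(v_i)=O(\ell(q)).$$
Points of one simplex with the same values of $\lfloor\log_2(\lambda_i+\varepsilon)\rfloor$ therefore form a set of diameter $O(1)$. Apply part 1. □

The next lemma uses the exponential shifts of Miller et al. (2013, 2015), which were developed for graph decompositions.

**Lemma 2** *Let $Q$ be a polytope with $n$ facets and $0\in\operatorname{int}Q$, and let $0<h\le1/2$. Independent random parallel shifts of its facets give, with probability at least $1/2$, a simple polytope $Q'$ with $(1-h)Q\subset Q'\subset Q$ and at most $c(\ln4n)^dN(Q,h)$ flags.*

*Proof* Write $Q=\{q:\ell_i(q)\ge0,\ i\le n\}$ with $\ell_i(0)=1$. Put $T=\ln4n$ and $\sigma=h/(2T)$. Take independent exponential variables $t_i$ of mean 1, and set
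$$Q':=\{q:\ell_i(q)\ge h/2+\sigma t_i,\ i\le n\}.$$
With probability at least $3/4$, all $t_i\le T$. On this event $(1-h)Q\subset Q'\subset(1-h/2)Q$, and $Q'$ is almost surely simple.

By Lemma 1, $(1-h/2)Q$ is covered by $cT^dN(Q,h)$ sets $X$ of diameter at most $r=1/(8T)$. Fix $q_X\in X$ and put $Z_i=\ell_i(q_X)-\sigma t_i$. Let $n_X$ count the indices with $Z_i\le\min_jZ_j+\sigma$.

Suppose that all $t_i\le T$ and that a point of $X\cap Q'$ lies on the $i$-th shifted hyperplane. Then $Z_i\le h/2+2rh$, whereas $Z_j\ge h/2-rh$ for every $j$. Since $3rh\le\sigma$, the index $i$ is counted by $n_X$. So $X$ contains at most $n_X^d$ vertices of $Q'$.

To estimate $n_X$, condition on which $k$ indices have the smallest $Z_i$ and on all the other values. By lack of memory, each of these $k$ values is within $\sigma$ of the $(k+1)$-th smallest with probability at most $1-e^{-1}$, independently. Hence $\Pr(n_X>k)\le(1-e^{-1})^k$ and $\mathbf E\,n_X^d=O(1)$.

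By Markov's inequality, $\sum_Xn_X^d\le cT^dN(Q,h)$ with probability at least $3/4$. Finally, a simple polytope has $d!$ flags at each vertex. □

### 3.2 Main results

**Theorem 1** *Let $B(1)\subset C\subset B(R)$ be a convex body in $\mathbf R^4$, and let $\varepsilon\le\varepsilon_0(R)$. There are a simplicial polytope $P$ and a simple polytope $Q$, both within Hausdorff distance $(1+1/L)\varepsilon$ of $C$, such that*
$$m^t(P)\le m^t(C,\varepsilon),\qquad m^f(Q)\le m^f(C,\varepsilon),$$
*and each of them has at most $\Gamma\,m(C,\varepsilon)$ flags.*

**Corollary 1** *One of these two polytopes has the following property for $k=0,1,2,3$ simultaneously. Its number of $k$-faces is at most $\Gamma$ times the least number of $k$-faces of any polytope within distance $\varepsilon$ of $C$.*

*Proof* The face numbers of a 4-polytope satisfy $f_1\ge2f_0$, $f_2\ge2f_3$ and $f_0-f_1+f_2-f_3=0$. Hence $f_1,f_2\ge f_0+f_3$, so the minima for $k=1,2$ are at least $m(C,\varepsilon)$. Choose $P$ if $m^t(C,\varepsilon)\le m^f(C,\varepsilon)$, and $Q$ otherwise. □

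The upper vertex approximability of $C$ is $\limsup_{\varepsilon\to0}\ln m^t(C,\varepsilon)/\ln(1/\varepsilon)$. The versions for facets, all faces and flags are defined likewise. Vernicos and Walsh (2021) proved that the upper volume entropy of the Hilbert geometry of $C$ is twice its upper flag approximability. Theorem 1 therefore gives:

**Corollary 2** *For a convex body in $\mathbf R^4$, the upper face and flag approximabilities both equal the larger of the upper vertex and facet approximabilities. The upper volume entropy is twice this number.*

Theorem 1 rests on the following estimate, proved in Sects. 3.3 and 3.4.

**Proposition 1** *Let $Q\subset\mathbf R^4$ be a polytope with at most $n$ facets and $B(1)\subset Q\subset B(R)$. Suppose $(1-\varepsilon)Q\subset P\subset Q$ for a polytope $P$ with at most $n$ vertices. Then $N(Q,\varepsilon)\le\Gamma n$.*

*Proof of Theorem 1* Let $P_0$ and $Q_0$ attain $m^t(C,\varepsilon)$ and $m^f(C,\varepsilon)$. Every body within distance $\varepsilon$ of $C$ lies between $(1-\varepsilon)C$ and $(1+\varepsilon)C$. Any two such bodies are thus $4\varepsilon$-close.

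After dilations, Proposition 1 applies to the pair $Q_0,P_0$ and to the polar pair $P_0^\circ,Q_0^\circ$, with $4\varepsilon$ and $2R$ in place of $\varepsilon$ and $R$. Put $h=\varepsilon/(4RL)$. Parts 2 and 3 of Lemma 1 give
$$N(D,h),\ N(D^\circ,h)\le\Gamma\,m(C,\varepsilon)\quad\text{whenever }\delta(D,C)\le\varepsilon.\tag{1}$$

By the bounds of Dudley and of Bronshtein and Ivanov, $\ln m(C,\varepsilon)=O(L)$. Lemma 2 applied to $Q_0$ gives $Q$. Applied to $P_0^\circ$, it gives a polytope $Q'$, and we take $P=(1-h)(Q')^\circ$. Then $(1-h)P_0\subset P\subset P_0$, and polarity preserves the number of flags. In both cases the Hausdorff error grows by at most $2Rh\le\varepsilon/L$. □

### 3.3 A bound on approximate incidences

Write points of $\mathbf R^4$ as $p=(x,y,z,t)$, and put $\mathbf p=(x,y,z)$. Call an affine function *normalized* if it has the form
$$a=t-\xi x-\eta y-\zeta z+\omega,$$
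and put $\mathbf a=(\xi,\eta,\zeta)$. For normalized $a,b$,
$$b(q)-a(q)-b(p)+a(p)=-\langle\mathbf q-\mathbf p,\ \mathbf b-\mathbf a\rangle.\tag{2}$$

Let $E$ be a finite set of pairs $(p,a)$ with $a$ normalized. Pairs with the same $p$ form a *row*, ordered by $\zeta$. Pairs with the same $a$ form a *column*, ordered by $x$. A *cross* consists of a triple in a column and a triple in a row with the same middle element. We call $E$ *regular* if, for some $\tau\ge0$, the following conditions hold.

- **(R1)** Every occurring function is nonnegative at every occurring point, and $a(p)\le\tau$ for $(p,a)\in E$.
- **(R2)** All $|x|,|y|,|\zeta|,|\eta|$ are at most $1/\varepsilon$. In a column, the values of $x$ are at least $\varepsilon$ apart, and the middle one of any three points $(x,y)$ lies at a vertical height $H\ge\varepsilon$ above the chord of the other two. In a row, the values of $\zeta$ are at least $\varepsilon$ apart, and the middle one of any three points $(\zeta,\eta)$ lies at a vertical depth $H^*\ge\varepsilon$ below the chord.
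- **(R3)** $HH^*\ge100\tau$ for every cross.

The substitution $(x,y,z)\leftrightarrow(\zeta,-\eta,\xi)$, $t\leftrightarrow\omega$ exchanges rows and columns and preserves these conditions.

**Proposition 2** *A regular set with at most $n$ rows and $n$ columns has at most $\Gamma n$ elements.*

Two elements of a column determine a *direction*
$$u=\frac{\mathbf p'-\mathbf p}{x'-x}=(1,\sigma,\ast)$$
with *slope* $\sigma$. Two elements of a row determine
$$v=\frac{\mathbf a'-\mathbf a}{\zeta'-\zeta}=(\ast,\sigma^*,1)$$
with slope $\sigma^*$. Dimension four enters through the identity
$$\langle u-u',\,v-v'\rangle=(\sigma-\sigma')(\sigma^*-\sigma^{*\prime}).\tag{3}$$

For a column triple $p_-,p,p_+$, write $\mathbf p_\pm-\mathbf p=\pm r_\pm u_\pm$. Its *angle* is $\theta=\sigma_--\sigma_+>0$. For a row triple $a_-,a,a_+$, write $\mathbf a_\pm-\mathbf a=\pm s_\pm v_\pm$. Its angle is $\theta^*=\sigma^*_+-\sigma^*_->0$.

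We have $H=\theta r_-r_+/(r_-+r_+)$, and similarly for $H^*$. Thus all angles are at least $\varepsilon^2/2$, while all slopes have absolute value at most $2/\varepsilon^2$. By (R3), every cross satisfies
$$\tau\le r_is_j\theta\theta^*/100\qquad(i,j=\pm).\tag{4}$$

**Lemma 3** *In every cross, $|\langle u_i,v_j\rangle|\le2\theta\theta^*$ for all signs $i,j$. Moreover, $a_j(p_i)\ge r_is_j\theta\theta^*/5$ for some $i,j$.*

*Proof* By (2),
$$D_{ij}:=-ij\langle u_i,v_j\rangle=\frac{a_j(p_i)-a(p_i)-a_j(p)+a(p)}{r_is_j}.$$
By (R1) and (4), each $D_{ij}\ge-\theta\theta^*/50$. By (3), their sum is $\theta\theta^*$. This proves the first claim. Some $D_{ij}$ is at least $\theta\theta^*/4$, and $a_j(p_i)\ge r_is_jD_{ij}-\tau$ gives the second. □

Call two elements of a row or column *near* if their distance, in $\zeta$ or $x$ respectively, is at most the distance from either of them to either end.

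**Lemma 4** *Let two near elements of a row be the middles of column triples with angles $\theta,\theta'$. Then either slope $\sigma_\pm$ of the first triple differs from either slope $\sigma'_\pm$ of the second by at most $8(\theta+\theta')$. The same holds with rows and columns exchanged.*

*Proof* Number the left end, the two elements and the right end by $0,1,2,3$. Put $\kappa=\sigma^*_{23}-\sigma^*_{01}$. Every triple among these four has angle at most $\kappa$.

Let $u$ be one of the two column directions at 1. Lemma 3 bounds its scalar products with $v_{01},v_{12},v_{13}$ by $2\theta\kappa$ in absolute value. Also
$$v_{23}=v_{13}+\frac{\zeta_2-\zeta_1}{\zeta_3-\zeta_2}(v_{13}-v_{12}),$$
and the fraction is at most 1. Hence $|\langle u,v_{23}-v_{01}\rangle|\le8\theta\kappa$. Symmetrically, $|\langle u',v_{23}-v_{01}\rangle|\le8\theta'\kappa$ for a column direction $u'$ at 2. Subtract and use (3). □

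*Proof of Proposition 2* We show that a large set $E$ contains a cross whose arms are nearly repeated at its ends, and that this contradicts Lemma 3. Fix $\nu=10^{-4}$.

*Step 1: pieces and spreads.* Call an element *inner* if it is not an end of its row or column. At most $4n$ elements are not inner. Group the inner elements of each row by the nearer end and by the dyadic range of their distance to it. This gives $O(L)$ *pieces* per row, each consisting of mutually near elements. Do the same for columns.

In its row, an inner element has a slope interval, bounded by the slopes to its two immediate neighbours in $E$. These intervals are ordered along the row and have disjoint interiors. For a set of inner elements of a row, define its *length* as its diameter in $\zeta$. Define its *spread* as the diameter of the union of its slope intervals. Use the same terms in columns. Convexity gives the following fact.

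**(S)** If $e,e'$ are inner elements of one row or column, take the triple formed by $e'$, $e$ and the immediate neighbour of $e$ on the other side. Its angle is at most the spread of $\{e,e'\}$.

There is an integer $K=O(L^2)$ with this property: among any $K$ successive disjoint sets $X_1<\dots<X_K$, there are two whose union has at least four times the length and four times the spread of each. Indeed, some eight of the sets have spreads in one dyadic range and lengths that are in one dyadic range or all zero. Take the first and last of these eight.

Call a triple *sharp* if its angle is at least a quarter of its spread. Any $2K$ inner elements of a row or column contain a sharp triple. To see this, apply the preceding property to $K$ successive pairs, obtaining $\{1,2\}<\{3,4\}$ with total spread $\Theta$. The slopes of the chords 12 and 34 differ by at least $\Theta/2$. That difference is the sum of the angles of 123 and 234.

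*Step 2: clusters and signatures.* A *cluster* of height 0 is one element. A cluster of height $k+1$ is a union of two clusters $X<X'$ of height $k$ in one row piece, with at least four times the length and spread of each. By induction, any $K^k$ elements of a row piece contain a cluster of height $k$.

We fix $k=O(\log L)$ in Step 3. Partition each row piece into clusters of height $k$ and fewer than $K^k$ leftover elements.

The *label* of an ordered pair $e,e'$ of distinct elements of a cluster consists of
$$\operatorname{sign}(\zeta'-\zeta),\qquad\lfloor\log_{1+\nu}|\zeta'-\zeta|\rfloor,\qquad\lfloor\log_2\operatorname{spread}\{e,e'\}\rfloor.$$
There are $O(L^2)$ labels. The *signature* of $e$ is the set of labels of all such pairs starting at $e$.

If $e\in X$ and $e'\in X'$ at some merger, their distance and spread lie between one half of and the whole of those of $X\cup X'$. A signature therefore has $O(k)$ labels, and there are $L^{O(k)}$ signatures.

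Call a clustered element *good* if it is the middle of a sharp triple whose elements lie in one column piece and have the same signature. By Step 1, each column piece has fewer than $2K$ elements of any given signature that are not good. If every cluster contains an element that is not good, then
$$|E|\le4n+O(nL)K^k+2^k\cdot O(nL)\cdot2K\cdot L^{O(k)}\le\Gamma n.$$
It remains to rule out a cluster consisting entirely of good elements.

*Step 3: colours.* In such a cluster, choose for each element a column triple witnessing that it is good. Colour the element by
$$l=\lfloor\log_2\theta\rfloor,\qquad\lfloor\log_{1+\nu}r_\pm\rfloor,\qquad\lfloor\sigma_\pm/(\nu2^l)\rfloor.$$
By Lemma 4, the last two entries take $O(1)$ values for each $l$. So the cluster has at most $cL^3$ colours, with $c$ independent of $k$.

Let $k$ be the least integer with $2^k\ge2K\cdot cL^3$. The cluster then contains a sharp triple $(p,a_-),(p,a),(p,a_+)$ of one colour. Let $\theta^*$ be its angle. Together with the chosen column triple $p_-,p,p_+$ of $(p,a)$, of angle $\theta$, it forms a cross.

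*Step 4: the contradiction.* Choose $i,j$ as in Lemma 3, and abbreviate $r=r_i$, $s=s_j$, $u=u_i$, $v=v_j$. Then
$$a_j(p_i)\ge rs\theta\theta^*/5.\tag{5}$$

The element $(p,a_j)$ has the colour of $(p,a)$. Its column triple thus has angle at most $2\theta$ and contains an element $(p',a_j)$ with
$$\mathbf p'-\mathbf p=i\lambda ru',\qquad|\lambda-1|\le\nu,\qquad|\sigma'-\sigma|\le\nu\theta.$$

The element $(p_i,a)$ has the signature of $(p,a)$. Its row thus contains an inner element $(p_i,a')$ with
$$\mathbf a'-\mathbf a=j\mu sv',\qquad|\mu-1|\le\nu,$$
and the spread of $\{(p_i,a),(p_i,a')\}$ is at most $8\theta^*$.

By sharpness and (S), there is a cross at $(p,a_j)$ containing $u',v$, with angles at most $2\theta$ and $4\theta^*$. There is also a cross at $(p_i,a)$ containing $u,v'$, with angles at most $4\theta$ and $8\theta^*$. Lemma 3 gives
$$|\langle u,v\rangle|\le2\theta\theta^*,\qquad|\langle u',v\rangle|\le16\theta\theta^*,\qquad|\langle u,v'\rangle|\le64\theta\theta^*.$$

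Since $(p,a)$ and $(p_i,a)$ are near, Lemma 4 gives $|\sigma^*-\sigma^{*\prime}|\le72\theta^*$. By (3),
$$|\langle u-u',v-v'\rangle|\le72\nu\theta\theta^*,$$
and consequently $|\langle u',v'\rangle|\le83\theta\theta^*$. Expanding, we obtain
$$|\langle u-\lambda u',\,v-\mu v'\rangle|\le(72+16+64+3\cdot83)\nu\theta\theta^*=401\nu\theta\theta^*.$$

Now apply (2) to the points $p',p_i$ and the functions $a',a_j$. We have $a'(p')\ge0$ and $a'(p_i),a_j(p')\le\tau$. With (4), this yields
$$a_j(p_i)\le2\tau+401\nu\,rs\theta\theta^*<rs\theta\theta^*/10,$$
contradicting (5). □

### 3.4 Proof of Proposition 1

Let $\mathcal F$ be the set of affine functions $\ell$ defining the facets of $Q$, scaled so that $\ell(0)=1$. Then $|\nabla\ell|\le1$ and $(1-h)Q=\{q:\min_{\mathcal F}\ell(q)\ge h\}$. Put $M=10^5$, and let $\Lambda$ be a sufficiently large integer depending only on $R$. By Lemma 1, it suffices to cover $(1-3\Lambda\varepsilon)Q$ by $\Gamma n$ sets of $\rho_Q$-diameter $O(1)$.

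*Step 1: reduction to slices.* Choose $O(1)$ unit vectors $u$ so that each $q\in B(R)$ satisfies $|\langle u,q\rangle|\le1/4$ for one of them. Fix $u$, put $x=\langle u,\cdot\rangle$, and define
$$\alpha(q):=\max\{x(v):\|v\|_q\le1\},$$
where the norm refers to $Q$.

Let $q\in(1-3\Lambda\varepsilon)Q$ and $|x(q)|\le1/4$. Then $3\Lambda\varepsilon\le\alpha(q)\le R$. Let $w$ be the power of two with $w\le\alpha(q)/(4R)<2w$, so that $\varepsilon\le w\le1/4$.

We can move $q$ by a vector of norm at most $1/4$ into a hyperplane $x=x_0$, where $x_0\in w\mathbf Z$ and $|x_0|\le1/2$. This multiplies each $\ell(q)$ by a factor in $[3/4,5/4]$. The moved point belongs to
$$W=W(u,w,x_0):=\Big\{q:\ x(q)=x_0,\ \ \min_{\mathcal F}\ell(q)\ge\tfrac94\Lambda\varepsilon,\ \ \alpha(q)\le10Rw\Big\}.$$
It is enough to cover the nonempty sets $W$.

For $q\in W$, duality of norms gives
$$\frac{u}{10Rw}=\sum_{\ell\in\mathcal F}\mu_\ell\frac{\nabla\ell}{\ell(q)},\qquad\sum|\mu_\ell|\le1.$$
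The affine function $\beta=\sum|\mu_\ell|\,\ell/\ell(q)$ is nonnegative on $Q$ and satisfies
$$\beta(q)\le1,\qquad|\nabla\beta|\le\frac1{2\Lambda\varepsilon},\qquad|x-x_0|\le10Rw(1+\beta)\ \text{ on }Q.\tag{6}$$

*Step 2: selecting facets in a slice.* Let $W^+$ consist of the points $q'$ such that $x(q')=x_0$, $\min_{\mathcal F}\ell(q')=\varepsilon$, and $\|q'-q\|_q\le1$ for some $q\in W$. Take a Euclidean $\varepsilon$-net $X\subset W^+$ of size $O(\varepsilon^{-3})$.

For each $q\in X$, choose $\ell_q\in\mathcal F$ with $\ell_q(q)=\varepsilon$. Say that $q$ *covers* $q'$ if $\ell_q(q')<\Lambda\varepsilon$. Let $Y\subset X$ be a largest set in which no point covers another.

Every nonempty $Z\subset X$ has a point covering at least $|Z|/(2|Y|)$ points of $Z$. Indeed, if each point covers at most $k$, the undirected covering graph on $Z$ has average degree at most $2k-2$. Turán's theorem then gives $|Y|\ge|Z|/(2k)$.

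Greedy selection therefore yields $\mathcal F'\subset\mathcal F$ with $|\mathcal F'|=O(L|Y|)$ and
$$\min_{\mathcal F'}\ell\le(\Lambda+1)\varepsilon\quad\text{on }W^+.$$

We claim that, for $q\in W$ and $x(v)=0$,
$$\|v\|_q\le2\max_{\ell\in\mathcal F'}\frac{|\ell(q+v)-\ell(q)|}{\ell(q)}.\tag{7}$$
To prove this, let $\|v\|_q=1$. One of the segments $[q,q\pm v]$ ends on $\partial Q$, so it contains a point $q'\in W^+$. Some $\ell\in\mathcal F'$ has $\ell(q')\le(\Lambda+1)\varepsilon\le\ell(q)/2$, and (7) follows.

Let $D$ be the 3-polytope in the hyperplane $x=x_0$ cut out by $\mathcal F'$ and by a cube of side $4R$ centred at $x_0u$. By Euler's formula, $D$ can be triangulated by $O(L|Y|)$ tetrahedra. Part 4 of Lemma 1 covers $W$ by $O(L^5|Y|)$ sets of $\rho_D$-diameter at most $1/8$. By (7), two points of $W$ in one such set satisfy $\|q'-q\|_q\le1/2$, and hence $\rho_Q(q,q')\le1$.

Choose $u$, $w$ and a residue class of $x_0/w$ modulo $\Lambda$ for which the union $E$ of the sets $Y$ is largest. Then
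$$N(Q,\varepsilon)=O(L^6|E|).\tag{8}$$

*Step 3: attaching vertices.* For $e\in E$, write $q_e$ for the point itself and $\ell_e$ for its facet function. Let $\beta_e$ be the function (6) of a point $q\in W$ with $\|q_e-q\|_q\le1$. Then $\ell_e(q_e)=\varepsilon$ and $\beta_e(q_e)\le2$.

Since $q_e\in(1-\varepsilon)Q\subset P$, some vertex $p_e$ of $P$ satisfies $(\ell_e+\varepsilon\beta_e)(p_e)\le3\varepsilon$. By (6),
$$|x(p_e)-x(q_e)|\le40Rw.\tag{9}$$

We have $\ell_e(0)-\ell_e(q_e)=1-\varepsilon$ and $|x(q_e)|\le1/2$. So the component of $\nabla\ell_e$ orthogonal to $u$ has length at least $1/(4R)$. After keeping at least a sixth of $E$, we can choose orthonormal coordinates $(x,y,z,t)$ with $\partial\ell_e/\partial t\ge1/(8R)$ for all $e$.

By (6), the $t$-derivatives of $\ell_e$ and $\ell_e+\varepsilon\beta_e$ lie in $[1/(16R),2]$. Dividing these functions by their $t$-derivatives gives normalized functions $a_e$ and $b_e$.

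Form rows and columns from the pairs $(p_e,a_e)$. There are at most $n$ of each. With $\tau=48R\varepsilon$ and $\Lambda$ large enough, the following properties hold.

- **(A)** The functions $a_e,b_e$ are nonnegative on $Q$ and at most $\tau$ at both $p_e$ and $q_e$.
- **(B)** If $e'\ne e$ is in the row of $e$, then $a_{e'}(q_e)\ge M\tau$.
- **(C)** If $e'\ne e$ is in the column of $e$, then $b_e(p_{e'})\ge M\tau$ and
$$|x(p_{e'})-x(p_e)|\ge\max\{\varepsilon,\ |x(q_e)-x(p_e)|\}.$$

Property (A) is immediate. Distinct slices are at least $\Lambda w$ apart, so (9) puts the elements of a row in one set $Y$. This gives (B). Elements of a column come from different slices, so (6) and (9) give (C).

In particular, the pairs $(p_e,a_e)$ are distinct. We now extract a regular set from them.

*Step 4: making the rows convex.* Discard the two ends of each column. For a remaining element $e$, take any two points $p_-,p_+$ of its original column on opposite sides of $x(p_e)$. Let $\bar p$ be the point of $[p_-,p_+]$ in the hyperplane $x=x(p_e)$.

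Join $q_e$ to whichever of $p_\pm$ lies on the opposite side of this hyperplane, and let $\hat q$ be the crossing point. If $q_e$ lies in the hyperplane, put $\hat q=q_e$. By (C), the weight of that $p_\pm$ in $\hat q$ is at most $1/2$ and at most its weight in $\bar p$. Thus every affine $\ell\ge0$ on $Q$ satisfies
$$\tfrac12\ell(q_e)\le\ell(\hat q)\le\ell(q_e)+\ell(\bar p).\tag{10}$$
Also $a_e(\bar p),a_e(\hat q)\le\tau$.

For $x(q)=x(p_e)$ and a normalized $b$ with $\zeta(b)=\zeta(a_e)$, put
$$\Delta_e(q,b):=\big(y(p_e)-y(q)\big)\big(\eta(b)-\eta(a_e)\big).$$
By (2),
$$|\Delta_e(q,b)-b(q)|\le2\tau\quad\text{if }a_e(q),\,b(p_e)\in[0,\tau].\tag{11}$$

Fix one choice $\hat q_e$ for each $e$. Keeping at least half of the elements and reversing the $y$-axis if necessary, we may assume $y(p_e)\ge y(\hat q_e)$ for all $e$.

Take two elements of a row, named so that $\eta(a_{e'})\le\eta(a_e)$. Apply (2) to $p_e,\hat q_e$ and $a_e,a_{e'}$. With (B) and (10), it gives
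$$2R\,|\zeta(a_{e'})-\zeta(a_e)|\ge M\tau/2-2\tau.$$
So the values of $\zeta$ in a row are at least $\varepsilon$ apart.

Next, let $e$ be the middle of a row triple. Let $\bar a$ be the convex combination of the two outer functions with $\zeta(\bar a)=\zeta(a_e)$. For every choice of $\hat q$, (B), (10) and (11) give
$$\Delta_e(\hat q,\bar a)\ge M\tau/2-2\tau.$$
Taking $\hat q=\hat q_e$ shows that $H^*=\eta(\bar a)-\eta(a_e)\ge\varepsilon$. It follows in turn that
$$y(p_e)>y(\hat q)\quad\text{for every choice of }\hat q.\tag{12}$$

*Step 5: moving $b_e$ towards $a_e$.* Discard the ends of each row, so that (12) holds for all remaining elements. Keeping at least half and reversing the $z$-axis if necessary, assume $\zeta(b_e)\ge\zeta(a_e)$.

Let $e^+$ be the successor of $e$ in its row at the end of Step 4. Write $a^+=a_{e^+}$ and $G_e=\zeta(a^+)-\zeta(a_e)$. We claim that some $b'_e\in[a_e,b_e]$ satisfies
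$$\zeta(b'_e)-\zeta(a_e)\le G_e,\qquad b'_e(\bar p)\ge M\tau/3\quad\text{for every choice of }\bar p.\tag{13}$$

If $\zeta(b_e)-\zeta(a_e)\le2G_e$, the midpoint works by (C). Otherwise choose $b'_e$ with $\zeta(b'_e)=\zeta(a^+)$. The weight of $a_e$ in $b'_e$ is then at least $1/2$. By (B), (10) and (11),
$$\Delta_{e^+}(\hat q_{e^+},b'_e)\ge M\tau/4-2\tau>0,$$
so $\eta(b'_e)>\eta(a^+)$. Now (2) and (12) give
$$b'_e(\hat q)\ge a^+(\hat q)-\tau\ge M\tau/2-\tau.$$
By (10) and (A), $b'_e(\bar p)\ge M\tau/2-2\tau$. This proves (13).

The numbers $\max\{\varepsilon,\zeta(b'_e)-\zeta(a_e)\}$ are at most $G_e$ and occupy $O(L)$ dyadic ranges. Keep the most populated range $[D_0,2D_0)$. Retained elements of a row are then at least $D_0$ apart.

Put $b''_e=(a_e+b'_e)/2$. Then $b''_e(\bar p)\ge M\tau/6$. Moreover, $\zeta(b''_e)-\zeta(a_e)$ is at most the distance from $e$ to any other retained element of its row.

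*Step 6: verifying (R3).* Consider a cross of retained elements with middle $e$, and the associated $\bar p,\hat q,\bar a$. Mix $b''_e$ with the left function of the row triple to obtain $\hat b$ with $\zeta(\hat b)=\zeta(a_e)$. Exactly as in (10),
$$\tfrac12b''_e\le\hat b\le b''_e+\bar a\quad\text{on }Q.$$
Put
$$U=b''_e(\bar p)\ge M\tau/6,\qquad V=\bar a(q_e)\ge M\tau,\qquad Z=\bar a(\bar p)\ge0.$$

By the definition of $\Delta_e$,
$$\Delta_e(\bar p,\hat b)\,\Delta_e(\hat q,\bar a)=\Delta_e(\bar p,\bar a)\,\Delta_e(\hat q,\hat b).$$
By (10) and (11), the factors on the left are at least $U/4$ and $V/4$. Also $0\le\hat b(\hat q)\le\tau+U+V+Z$. Therefore
$$UV/16\le(Z+2\tau)(U+V+Z+3\tau).$$
If $Z\le102\tau$, this implies $\min\{U,V\}\le6656\tau<M\tau/6$, which is false. Hence $HH^*=\Delta_e(\bar p,\bar a)\ge100\tau$.

Since $0<H^*\le16R$, we also have $H\ge\varepsilon$. Discard the row ends once more. Every remaining column triple belonged to a cross before this last deletion, so it satisfies (R2). The remaining set is regular and has at least $|E|/O(L)-O(n)$ elements, where $E$ is the set in (8). Proposition 2 gives $|E|\le\Gamma n$, and (8) completes the proof. □

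### 3.5 Applications to Hausdorff methods and ER

**Theorem 2** *Let $C$ and $\varepsilon$ be as in Theorem 1, and let $\{P^n\}$ be an $H(\gamma,C)$-sequence. Allow the constant in $\Gamma$ to depend also on $\gamma$. Then the first index $n$ with $\delta(P^n,C)\le\varepsilon$ satisfies*
$$n\le\Gamma\,m(C,\varepsilon).$$
*Moreover, independent random radial shifts of the vertices of this $P^n$ give, with probability at least $1/2$, a polytope inside $C$ with error at most $(1+1/L)\varepsilon$ and at most $\Gamma\,m(C,\varepsilon)$ flags.*

*Proof* For $s=2^k\varepsilon\le2R$, $k\ge0$, consider the indices $j$ with $s<\delta(P^j,C)\le2s$. For each of them there is a unit vector $u$ with $\langle u,p_j\rangle\ge g(u,P^j)+\gamma s$. The function $\ell=g(u,C)-\langle u,\cdot\rangle$ satisfies
$$\ell(p_j)\le2s,\qquad\ell(p_i)\ge\ell(p_j)+\gamma s\quad(i<j).$$

Put $p'_i=(1-s/(4R))p_i$. Then $\ell(p'_j)\le3s$ and $\ell(p'_i)-\ell(p'_j)\ge\gamma s/2$. So the points $p'_j$ with indices in this range have mutual $\rho_C$-distances at least $\ln(1+\gamma/6)$.

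These points lie in $(1-h)C$, with $h$ as in (1). By (1) and part 1 of Lemma 1, there are at most $\Gamma\,m(C,\varepsilon)$ of them. Summing over the $O(L)$ values of $s$ proves the first claim.

For the second, apply Lemma 2 to $(P^n)^\circ$, using (1) and $\ln m^t(P^n)=O(L)$. If $Q'$ is the result, then $(1-h)(Q')^\circ$ is the required polytope. □

By Sect. 2.2, Theorem 2 applies to ER with $\gamma=r_0/(2R)$. With four criteria, ER followed by one random perturbation thus gives, with probability at least $1/2$, a double description of nearly minimal size for the body at hand. The perturbed vertices are feasible but need not lie on $\partial C$.

### 3.6 Dimension five

The join of two polygons is a standard example of a 5-polytope with many more edges than vertices and facets. Its limit shows that the dimension in Theorems 1 and 2 cannot be raised to five.

**Proposition 3** *Let*
$$C=\{(u,v,t)\in\mathbf R^2\times\mathbf R^2\times[0,1]:\ |u|\le t,\ |v|\le1-t\}.$$
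*Then $m(C,\varepsilon)=O(\varepsilon^{-1/2})$, but every polytope within distance $\varepsilon$ of $C$ has $\Omega(\varepsilon^{-1})$ faces. There is also an absolute $\gamma>0$ such that, for each small $\varepsilon$, some $H(\gamma,C)$-sequence needs $\Omega(\varepsilon^{-1})$ iterations to reach accuracy $\varepsilon$.*

*Proof* Replacing both discs by inscribed regular $n$-gons gives a polytope $J_n$ with $2n$ vertices, $2n$ facets and error $O(n^{-2})$. This proves the first bound.

Let $\alpha_1,\dots,\alpha_n$ be the midpoints of the arcs between the vertices of the $n$-gon. Put
$$\ell_{ij}=1-\langle\alpha_i,u\rangle-\langle\alpha_j,v\rangle,\qquad p_{ij}=(\alpha_i/2,\ \alpha_j/2,\ 1/2).$$
The function $\ell_{ij}$ is nonnegative on $C$ and vanishes at $p_{ij}$. On the slice $t=1/2$, the sum of any two distinct functions $\ell_{ij}$ is at least $1-\cos(\pi/n)$.

If $\delta(P,C)\le\varepsilon$, the slices of $P$ and $C$ at $t=1/2$ are within $O(\varepsilon)$ of each other, because this hyperplane meets the interior of $C$. For each $i,j$, the slice of $P$ therefore has a vertex with $\ell_{ij}=O(\varepsilon)$. These $n^2$ vertices are distinct when $n$ is a sufficiently small multiple of $\varepsilon^{-1/2}$. Each is a vertex of $P$ or the crossing point of an edge, which proves the second bound.

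For the last claim, take $n=3\cdot2^k$ of the same order. Start from the simplex $J_3$ and reach $J_n$ by adding arc midpoints, one generation at a time. Between $J_l$ and $J_{2l}$, both the error and the distance of each new point from the current polytope are of order $l^{-2}$.

Now add the $n^2$ points $p_{ij}$ one by one. The function $\ell_{ij}$ shows that each is at distance $\Omega(n^{-2})$ from the preceding polytope, whose error is $O(n^{-2})$. All these steps satisfy the Hausdorff condition with an absolute $\gamma$, and the error exceeds $\varepsilon$ before each of them. Continue the sequence by adding farthest points. □

## 4 Conclusions

For every convex body in $\mathbf R^4$, short lists of vertices and facets can be obtained in one polytope. The price is a factor $\exp(O((\log\log(1/\varepsilon))^2))$ in size and $1+o(1)$ in accuracy. Up to the same factor, the larger of the two separate minima determines the total number of faces needed and bounds the number of iterations of a Hausdorff method.

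We have not bounded the number of facets of the unperturbed ER polytopes, or the number of support function calculations made by ER. We do not know whether $\Gamma$ can be replaced by a power of $\log(1/\varepsilon)$. Finally, Proposition 3 disproves the five-dimensional versions of Theorems 1 and 2, but not that of Corollary 1. Whether vertices and facets can always be nearly minimized together for $d\ge5$ remains open.

## References

Arya, R., Arya, S., da Fonseca, G. D., & Mount, D. M. (2022). Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Transactions on Algorithms*, *18*(4). arXiv:1910.14459.

Arya, S., da Fonseca, G. D., & Mount, D. M. (2017). On the combinatorial complexity of approximating polytopes. *Discrete & Computational Geometry*, *58*, 849–870.

Bronshtein, E. M., & Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, *16*, 852–853.

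Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, *10*, 227–236.

Edelsbrunner, H., & Sharir, M. (1991). A hyperplane incidence problem with applications to counting distances. In *Applied geometry and discrete mathematics: The Victor Klee Festschrift* (pp. 253–263). Providence: American Mathematical Society.

Efremov, R. V., & Kamenev, G. K. (2009). Properties of a method for polyhedral approximation of the feasible criterion set in convex multiobjective problems. *Annals of Operations Research*, *166*, 271–279.

Efremov, R. V., & Kamenev, G. K. (2011). Optimal growth order of the number of vertices and facets in the class of Hausdorff methods for polyhedral approximation of convex bodies. *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, *51*(6), 1018–1031.

Eppstein, D., Kuperberg, G., & Ziegler, G. M. (2003). Fat 4-polytopes and fatter 3-spheres. In *Discrete geometry: In honor of W. Kuperberg's 60th birthday* (pp. 239–265). New York: Marcel Dekker.

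Kamenev, G. K. (1992). A class of adaptive algorithms for the approximation of bodies by polyhedra. *Computational Mathematics and Mathematical Physics*, *32*(1), 114–127.

Kamenev, G. K. (1994). Investigation of an algorithm for the approximation of convex bodies. *Computational Mathematics and Mathematical Physics*, *34*(4), 521–528.

Lotov, A. V., Bushenkov, V. A., & Kamenev, G. K. (2004). *Interactive decision maps. Approximation and visualization of Pareto frontier*. Dordrecht: Kluwer Academic.

Miller, G. L., Peng, R., Vladu, A., & Xu, S. C. (2015). Improved parallel algorithms for spanners and hopsets. In *Proceedings of SPAA 2015* (pp. 192–201).

Miller, G. L., Peng, R., & Xu, S. C. (2013). Parallel graph decompositions using random shifts. In *Proceedings of SPAA 2013* (pp. 196–203).

Schneider, R., & Wieacker, J. A. (1981). Approximation of convex bodies by polytopes. *Bulletin of the London Mathematical Society*, *13*, 149–156.

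Thompson, A. C. (1963). On certain contraction mappings in a partially ordered vector space. *Proceedings of the American Mathematical Society*, *14*, 438–443.

Vernicos, C. (2017). Approximability of convex bodies and volume entropy in Hilbert geometry. *Pacific Journal of Mathematics*, *287*, 223–256.

Vernicos, C., & Walsh, C. (2021). Flag-approximability of convex bodies and volume growth of Hilbert geometries. *Annales Scientifiques de l'École Normale Supérieure*, *54*. arXiv:1809.09471.
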